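# Exact Order of Worst-Case Delays near Full Load for Loop-Free Flows with Cyclic Dependencies under Arbitrary Multiplexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary multiplexing, the conventional delay bounds for networks with cyclic dependencies diverge at or before full load. We determine how much of this divergence is real. We consider fluid networks of any topology, in which leaky-bucket flows follow fixed loop-free routes through output ports with strict rate-latency service curves, and every port has utilization $U\to1$. There are two cases. If each strongly connected component of the dependency graph is a single port, a cycle, or an explicit chain of cycles that we call a *braid*, the worst-case delay of each flow is $\Theta((1-U)^{-d})$. Here $d$ is the largest number of cycles in a chain of components leading to the last port of the flow. In every other case, the network is unstable at some $U<1$. A multiple-ring network is in the first case exactly when its dependency cycles are pairwise disjoint. For such networks, we also prove that FIFO multiplexing of continuous flows keeps delays bounded up to and including full load.

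**Index Terms.** Network Calculus, cyclic dependencies, multiple-ring networks, arbitrary multiplexing, stability, delay bounds.

## I. Introduction

Ring-based networks offer redundancy with little cabling, but their routes form cycles of dependencies. To certify such a network, one needs delay bounds. To dimension it, one also needs to know how far these bounds are from the true Worst-Case Delay (WCD).

The second question is hard because a burst can travel around a cycle and reinforce itself any number of times. Amari and Mifdaoui [1] introduced Pay Multiplexing Only at Convergence points (PMOC) for mono-ring and multiple-ring networks. Their bounds diverge near 50% utilization on large broadcast rings, and they could not assess tightness beyond that point. They observed that sensitivity to the load grows with the number of rings, and they left general non-feedforward networks for future work.

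We determine the order of the true WCD near full load, for every topology with fixed loop-free routes. In the fluid model of Section III, our contributions are the following.

- First, we list the networks that are stable under arbitrary multiplexing whenever no node is saturated. Their components are single nodes, cycles and braids. Any other component is unstable once the spare capacity of all its nodes is below an explicit positive value.
- Second, for the listed networks, we prove upper and lower bounds on the WCD of each flow. They match up to network-dependent constants when all nodes approach saturation together. Each cycle along a chain of dependencies costs exactly one factor $1/(1-U)$.
- Finally, we apply this to multiple-ring networks, and show that FIFO removes all these factors when the cycles are disjoint.

Sections II and III give the background and the model, and Section IV reviews earlier work. Section V states the main theorem and reduces it to four results. Section VI treats multiple-ring networks. The longer proofs are in the appendices.

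## II. Network Calculus Background

Traffic is described by non-decreasing, left-continuous cumulative functions that vanish at time 0. A function $A$ is $(\sigma,\rho)$-constrained if $A(t)-A(s)\le\sigma+\rho(t-s)$ for all $s\le t$.

A node with aggregate input $A$ and output $D\le A$ has backlog $A-D$. It offers the *strict service curve* $\beta_{R,T}$ if
$$D(t)-D(s)\ge R\,[t-s-T]^+$$
whenever the backlog is positive throughout $(s,t]$. It may serve faster. Under *arbitrary multiplexing*, it may share its service among the flows in any way.

We use two standard facts [2].

1. If a $(\sigma,\rho)$-constrained flow has backlog at most $\Lambda$ in a system, its output is $(\sigma+\Lambda,\rho)$-constrained.
2. If $(\sigma_i,\rho_i)$-constrained flows with $\sum_i\rho_i\le R$ share a node, the delay of flow $f$ there is at most $(\sum_i\sigma_i+RT)/\rho_f$. This follows from the left-over service curve.

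## III. System Model

- There are $M$ nodes, each crossed by at least one flow. Node $k$ offers the strict service curve $\beta_{R^k,T^k}$, with $T^k\ge0$. Propagation delays are zero.
- Flow $i$ follows a fixed route of distinct nodes. At its source it is $(\sigma_i,\rho_i)$-constrained, with $\sigma_i,\rho_i>0$. Let $\rho_{\min}=\min_i\rho_i$.
- We write $i\ni k$ if $i$ crosses $k$. The load of $k$ is $r^k=\sum_{i\ni k}\rho_i$, and its *slack* is $R^k-r^k\ge0$.
- $WCD_f$ is the supremum of the end-to-end virtual delay of $f$ over all trajectories that satisfy these constraints. The network is *stable* if its backlog is bounded over these trajectories.
- The *dependency graph* has an arc $(a,b)$ when $b$ immediately follows $a$ on some route. A *component* is a strongly connected component of this graph. A route meets a component in a contiguous subpath.
- A *class* $(i,a)$ is a flow $i$ together with a node $a$ of its route. It is *located* at $a$. It *heads to* $a$ and to all later nodes of the route.

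We make one assumption on the routes.

**(L)** If $(a,b)$ is an arc and a route contains both $a$ and $b$, then $b$ immediately follows $a$ on that route.

Assumption (L) holds whenever nodes are output ports and no route visits a switch twice, endpoints included. Indeed, the link of $a$ then ends at the switch where the link of $b$ starts. Thus (L) covers loop-free routing on any physical topology.

## IV. Conventional Analysis Methods and Limitations

**Fixed-point methods.** Time stopping [3], PMOC [1] and the tree decompositions of Bouillard [5] give sufficient conditions for stability. When they diverge, nothing follows about the network itself. Exact worst cases are known for feedforward networks [6]. For FIFO, the linear programs of [14] give numerical bounds on rings, while general networks can be unstable at arbitrarily low load [13].

**Backlog-based methods.** A single ring is stable at every load below one. This was proved by Tassiulas and Georgiadis [4], by Dai and Weiss for fluid networks [7], and by Bouillard for strict service curves [5]. The ring bound in [2] is inversely proportional to the slack. These are the results closest to ours. We borrow their use of the workload of a node, and their way of following backlogged periods backward in time. They give no matching lower bound and do not classify other topologies.

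**Queueing theory.** Instability below full load was exhibited, among others, by Rybko and Stolyar [8]. Virtual stations characterize it for two-station fluid networks [9], and our locked pairs are inspired by them. Larger networks are discussed in [10]. In adversarial queueing, universally stable graphs are described by forbidden subgraphs [11], [12]. There the adversary chooses routes and moves bandwidth between them, which fixed leaky-bucket flows cannot do. In our model the answer depends on the routes, and not only on the graph.

## V. Paying One Factor per Cycle

### A. Illustrative Example

In a ring, let a backlog wait just upstream of the first node of a flow while that flow refills its bucket. The backlog then absorbs the burst of the flow and travels once around the ring. Each lap adds one burst and loses a fraction $O(1-U)$ of the total. The backlog therefore reaches order $1/(1-U)$.

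Now take the routes $(1,2,3,4,5)$ and $(5,6,3,7,1)$. They create the cycles $(1,2,3,7)$ and $(3,4,5,6)$. A backlog can wait at node 2 while the second cycle builds a burst of order $1/(1-U)$ for it to absorb. This network turns out to be stable for all $U<1$, with delays of order $(1-U)^{-2}$.

Finally, add a single-hop flow at node 2. The dependency graph is unchanged, but the network is now unstable at some $U<1$.

### B. Main Result

**Definition 1 (Braid).** A component is a *braid* with $n\ge2$ cycles if it is the union of a path $F$ from a node $g$ to a node $g'$ and a path $G$ from $g'$ to $g$, each contained in some route, such that:

- **(B1)** The common interior nodes of $F$ and $G$ form $n-1$ maximal common subpaths $S_1,\dots,S_{n-1}$. The path $F$ meets them in this order, and $G$ in the opposite order.
- **(B2)** Any flow that visits a node of $F\setminus G$ preceding $S_{n-1}$ follows $F$ from there to $g'$, where it leaves the component. Any flow that visits a node of $G\setminus F$ preceding $S_1$ follows $G$ from there to $g$, where it leaves the component.

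A component is *tame* if it is a single node, a cycle or a braid. Its *weight* is its number of cycles: 0, 1 or $n$, respectively.

When all components are tame, let $d(k)$ be the largest total weight of the components met by a path of the dependency graph ending at $k$. Let $d_f$ be the value of $d$ at the last node of $f$.

**Theorem 1 (WCD near Full Load).** *Fix routes satisfying (L) and the parameters $\sigma_i,\rho_i,T^k$. Assume arbitrary multiplexing.*

*(a) If all components are tame, the network is stable whenever all slacks are positive. Moreover, there are $c_1,c_2,\varepsilon_0>0$ such that, if $0<\eta\le R^k-r^k\le\varepsilon\le\varepsilon_0$ for all $k$, then every flow $f$ satisfies*
$$c_1\,\varepsilon^{-d_f}\le WCD_f\le c_2\,\eta^{-d_f}.$$
*In particular, if $R^k=r^k/U$ for all $k$, then $WCD_f=\Theta((1-U)^{-d_f})$ as $U\to1$.*

*(b) If a component is not tame and all its nodes have slack at most $\rho_{\min}/(32M^2)$, the network is unstable, and $WCD_f=\infty$ for every flow crossing that component.*

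The lower bounds use nodes that sometimes serve faster than $R^k$. If every node carries a single-hop flow, they also hold for work-conserving links of constant rate $R^k$ (Appendix A).

### C. Convergence Points that Double a Backlog

Fix a component and restrict the routes to it. Let $P(b)$ be the set of nodes that *every* flow through $b$ visits strictly after $b$.

**Definition 2.** The *free* pairs form the smallest family of unordered pairs of distinct nodes such that:

1. two nodes on a common route form a free pair;
2. if $\{a',b\}$ is free, $(a',a)$ is an arc, $a\ne b$ and $a'\notin P(b)$, then $\{a,b\}$ is free.

The other pairs of distinct nodes are *locked*. Two classes *converge* if they head to a common node of the component and neither heads to the location of the other. They form a *doubling pair* if, in addition, their locations form a free pair.

Informally, one backlog can be copied onto both nodes of a free pair. A doubling pair then adds the two copies.

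**Theorem 2 (Instability).** *The conclusion of Theorem 1(b) holds for any component that has a doubling pair and whose slacks are at most $\rho_{\min}/(32M^2)$.*

**Theorem 3 (Structure).** *A component without a doubling pair is tame.*

The proofs are in Appendices B and C.

### D. Delay Bounds in Tame Networks

**Theorem 4 (Upper Bound).** *Consider a tame component of weight $n$. Suppose that its flows enter it leaky-bucket constrained, with total burst $\sigma$ and total rate $\rho$. Suppose that its slacks are at least $\eta\in(0,\rho]$, and let $B$ be the sum of $R^kT^k$ over its nodes. Then each of its nodes has backlog at most*
$$4M(\sigma+B)\left(\frac{6n\rho}{\eta}\right)^{n},$$
*where the last factor is 1 for $n=0$.*

**Theorem 5 (Lower Bound).** *If all components are tame, there are $c_1,\varepsilon_0>0$ such that $WCD_f\ge c_1\varepsilon^{-d_f}$ whenever all slacks are at most $\varepsilon\in(0,\varepsilon_0]$.*

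The proofs are in Appendices D and E.

*Proof of Theorem 1.* Part (b) follows from Theorems 2 and 3. The lower bound in (a) is Theorem 5.

For the upper bound, take $\eta\le\rho_{\min}$ and treat the components in topological order. By Fact 1, the burst of a flow entering a component is at most its source burst plus its upstream backlog bound. Theorem 4 is linear in $\sigma+B$, so by induction node $k$ has backlog $O(\eta^{-d(k)})$. This proves stability. Since $d$ is non-decreasing along arcs, Facts 1 and 2 bound the delay of $f$ at each of its nodes by $O(\eta^{-d_f})$. ∎

## VI. Application to Multiple-Ring Networks

### A. Arbitrary Multiplexing

A *multiple-ring network* consists of unidirectional rings joined at gateways in a tree-like way. The backbone with peripheral rings of [1] is an example.

**Corollary 1.** *In a multiple-ring network with loop-free routes, all components are tame if and only if the cycles of the dependency graph are pairwise node-disjoint.*

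*Proof.* It suffices to exclude braids. A loop-free route that leaves a ring never returns to it. So the paths $F$ and $G$ of Definition 1 would cross the same rings in opposite orders, and use complementary parts of each. They would share no interior node, contrary to (B1). ∎

Suppose, for instance, that two rings each carry a dependency cycle. If they exchange flows in both directions, the network is unstable when its ports are close enough to saturation. In contrast, in a one-way cascade of $d$ such rings, the flows of the last ring have a WCD of order $(1-U)^{-d}$. So near full load, growing sensitivity to the number of rings is a property of the network, and no analysis can remove it.

### B. Special Case: FIFO Multiplexing

The next result does not need (L). A *regular ring of degree $h$*, with $2\le h\le M$, has identical nodes $\beta_{R,T}$, and one $(\sigma,\rho)$-constrained flow of $h$ hops starts at each node [1].

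**Theorem 6 (FIFO).** *Assume FIFO nodes and continuous cumulative functions. If the dependency cycles are pairwise node-disjoint, then $WCD_f$ is bounded uniformly over all service rates $R^k\ge r^k$. In a regular ring with $h\rho\le R$,*
$$WCD_f\le\Big(1+\frac1h\Big)^{h-1}\left(\frac{(2h-1)\sigma}{R}+hT\right).$$

The proof is in Appendix F. The first factor is less than $e$. The second is the limit of the PMOC bound as the load tends to zero.

The broadcast scenario of [1] has $R=1$ Gb/s, $T=600$ ns, $\sigma=128$ bytes and $h=M$. At every load up to 100%, the bound is below 61 µs for 10 nodes and below 0.71 ms for 100 nodes. Both values meet the 1 ms deadline of that scenario. PMOC, which does not assume FIFO, diverges at about 55.6% and 50.5%, respectively.

## VII. Conclusion

For fixed loop-free routes under arbitrary multiplexing, the routes alone determine the behavior as all nodes approach saturation. Either each WCD grows as an explicit integer power of $1/(1-U)$, or the network becomes unstable before full load. We have not optimized the constants, located the exact instability threshold, or treated the case where only some nodes approach saturation.

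## Appendix A. Construction of Trajectories

Give each flow $i$ a virtual class $(i,0)$, which heads to its whole route and represents data withheld by the source. A *state* $Q$ assigns a non-negative mass to each class, with $Q_{i,0}\le\sigma_i$. Let $\mathbf e_c$ be the unit mass on class $c$. The *workload* $W^k(Q)$ is the total mass of the classes heading to $k$. A node is *occupied* if a class located there has positive mass. The virtual source is never counted as a node.

A *$\delta$-path* is a continuous, piecewise linear family of states $Q(t)$ such that $dW^k/dt\le-\delta$ at almost every time when $k$ is occupied. Its *speed* is the supremum of $\|dQ/dt\|_1$.

**Lemma 1.** *Consider a $\delta$-path of speed at most $v$ that starts at 0. Suppose that each node it occupies has slack at most $\delta\rho_{\min}/(2v)$. Then, after rescaling time, it gives the backlogs of an admissible trajectory. If a class $(f,k)$ with $k\ne0$ reaches mass $m$, then $WCD_f\ge m/(2\rho_f)$.*

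*Proof.* Multiply all durations by $2v/\rho_{\min}$. Define the source function and the departures by
$$A_i(t)=\rho_it-Q_{i,0}(t),\qquad D_i^k(t)=\rho_it-\sum_lQ_{i,l}(t),$$
where $l$ ranges over 0 and the nodes of the route up to $k$. All slopes are within $\rho_{\min}/2$ of $\rho_i$, so these functions are increasing. The function $A_i$ is $(\sigma_i,\rho_i)$-constrained because $0\le Q_{i,0}\le\sigma_i$.

The output of $k$ is $r^kt-W^k$, whose slope is at least $R^k$ while $k$ is occupied. A finite path is continued by serving everything at once. The delay bound holds because $A_f$ has slope less than $2\rho_f$. ∎

The output rate of $k$ exceeds $R^k$ by at most $\rho_{\min}/2$. If $k$ has a single-hop flow, subtract the excess from both the arrival rate and the departure rate of that flow. The backlogs are unchanged, and $k$ now behaves as a constant-rate link.

We will often use the following move. If $c$ heads to the location of $c'$, the linear path from $m\mathbf e_c$ to $(1-\delta)m\mathbf e_{c'}$ of duration $m$ is a $\delta$-path. We call it a *transport*. At most $M$ transports carry a mass along any simple path of the dependency graph, between any classes located at its ends.

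## Appendix B. Proof of Theorem 2

Consider states made of one or two unit masses. Call $Q\to Q'$ an *exchange* if $W^k(Q')\le W^k(Q)$ at every node occupied in $Q$ or $Q'$. At these nodes $W^k(Q)\ge1$. Hence the linear path from $\lambda Q$ to $(1-\delta)\lambda Q'$ of duration $\lambda$ is a $\delta$-path of speed at most 4.

*Claim.* For each free pair $\{a,b\}$, exchanges lead from some single unit mass to a state located in $\{a,b\}$ with $W^a=W^b=1$.

If a flow $i$ visits $a$ and then $b$, take $\mathbf e_{(i,a)}$. Otherwise no route contains both nodes, and $\{a,b\}$ comes from a free pair $\{a',b\}$ by rule 2. Let $i$ use the arc $(a',a)$, and let $j\ni b$ not visit $a'$ after $b$. Starting from the state obtained for $\{a',b\}$, exchange to $\mathbf e_{(i,a')}+\mathbf e_{(j,b)}$, which also has $W^{a'}=W^b=1$. Then exchange to $\mathbf e_{(i,a)}+\mathbf e_{(j,b)}$, which increases no workload. This proves the claim, with at most $2\big(\binom M2-1\big)$ exchanges.

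Let $(i,a),(j,b)$ be a doubling pair heading to $k$. From the state in the claim, exchange to $\mathbf e_{(i,a)}+\mathbf e_{(j,b)}$, which has $W^a=W^b=1$ and $W^k=2$. Then exchange to $2\mathbf e_{(i,k)}$, and transport this mass back to the initial class.

This takes at most $M^2$ moves. With $\delta=1/(4M^2)$, it multiplies the mass by at least $2(1-\delta)^{M^2}\ge3/2$. Obtain a first positive mass by filling a virtual class and transporting it into the component, and then repeat. The mass grows without bound and can be transported to any class of the component. Lemma 1 with $v=4$ concludes. ∎

## Appendix C. Proof of Theorem 3

By hypothesis, converging classes have locked locations. We first record three facts.

**(D)** *Two flows that both visit $z$, and later both visit $w$, coincide between $z$ and $w$.*

Otherwise the two flows $i,j$ separate at a node $z'$ before $w$. Let $u$ be the next node of $j$. By (L), $i$ does not visit $u$. Then $(i,z')$ and $(j,u)$ form a doubling pair.

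**(G)** *If $\{a,b\}$ is locked and $(a',a)$ is an arc, then $\{a',b\}$ is locked or $a'\in P(b)$.*

Rule 1 gives $a'\ne b$, and rule 2 gives the rest.

**(K)** *If $a$ belongs to a locked pair, then $P(a)\ne\emptyset$, and all flows through $a$ continue along the same arc.*

Walk backward from the partner of $a$ along a path that starts at $a$. The successor of $a$ on this path is not locked with $a$, so by (G) the walk meets $P(a)$. Then apply (D).

If no node has two predecessors, the component is a single node or a cycle. Assume otherwise. If $(a,k)$ and $(b,k)$ are distinct arcs, the classes at $a$ and $b$ that use them converge, by (L). So any two predecessors $a,b$ of a node $k$ are locked, and $k\in P(a)\cap P(b)$ by (K).

*Step 1: the two paths.* Among the locked pairs $\{x,y\}$ with $P(x)\cap P(y)\ne\emptyset$, choose one that maximizes $|P(x)|+|P(y)|$.

If a predecessor $x'$ of $x$ were locked with $y$, (K) would give $P(x')\supseteq P(x)\cup\{x\}$, contradicting maximality. By (G), all predecessors of $x$ lie in $P(y)$, hence on a common route. Distinct predecessors are locked, so $x$ has exactly one, $g\in P(y)$. Likewise, $y$ has exactly one predecessor $g'\in P(x)$.

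Let flow $i$ use $(g,x)$, and let flow $j$ use $(g',y)$. Let $F$ be the route of $i$ from $g$ to $g'$, and $G$ the route of $j$ from $g'$ to $g$. Since $\{x,y\}$ is locked, $i$ avoids $y$ and $j$ avoids $x$. By (D),

(†) no node is visited by both $i$ and $j$ after $g$, and none by both after $g'$.

Hence $P(g)=P(g')=\emptyset$, and the nodes of $P(x)\cap P(y)$ are interior to both $F$ and $G$. By (D), common nodes visited in the same order belong to one common subpath. This proves (B1), with $n\ge2$.

*Step 2: the flows.* Let $p\in F\setminus G$ precede $S_{n-1}$. By (†), the classes $(i,p)$ and $(j,y)$ converge, so $\{p,y\}$ is locked. The predecessor $g'$ of $y$ shares a route with $p$, so (G) gives $g'\in P(p)$. By (D), every flow through $p$ follows $F$ to $g'$. It does not continue to $y$, because $\{p,y\}$ is locked. The same holds for $G$. Thus (B2) follows once we show that the component is $F\cup G$.

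*Step 3: no other arcs.* Call an arc of the component *extra* if it belongs to neither path. Suppose that $(e,v)$ is extra, with $v\in F\setminus\{g\}$, and let $f$ be a flow that uses it.

Then $v\neq x$, so $v\in P(x)$. By (L), $i$ avoids $e$. The flow $f$ avoids $x$, since otherwise it would reach $v$ along $F$. Thus $(i,x)$ and $(f,e)$ converge, and $\{x,e\}$ is locked. By (K), $v\in P(e)$ and $g$ belongs to no locked pair. So (G) gives $g\in P(e)$. Symmetrically, an extra arc $(e',v')$ with $v'\in G\setminus\{g'\}$ satisfies $g'\in P(e')$.

If extra arcs exist, strong connectivity gives one that ends in $F\cup G$. By symmetry, take it to be $(e,v)$ as above. The flow $f$ goes on to $g$.

Suppose that $f$ visits $y$ strictly between $e$ and $g$. Then (D) gives $P(e)\supseteq P(y)\cup\{y\}$, and the pair $\{x,e\}$ contradicts maximality.

Otherwise, let $(e',v')$ be the last arc of $f$ before $g$ that is not an arc of $G$. Then $f$ follows $G$ from $v'$ to $g$, and $v'\ne g'$. If $(e',v')$ is extra, we have seen that $g'\in P(e')$. If it is an arc of $F$, then $v'$ is a common interior node and $e'\notin G$ by (L), so Step 2 again gives $g'\in P(e')$.

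Hence $f$ visits $v,g,g'$ in this order. But $i$ goes from $v$ to $g'$ without passing through $g$, which contradicts (D). ∎

## Appendix D. Proof of Theorem 4

Let $A_i$ be the arrival function of flow $i$ at its entry into the component. Label its bits by their cumulative positions. The bits that have entered by time $t$ and have yet to leave node $k$ form the set
$$\mathcal W^k(t)=\bigsqcup_{i\ni k}\big(D_i^k(t),A_i(t)\big].$$
Its measure $|\mathcal W^k(t)|$ bounds the backlog of $k$.

For such time-dependent sets, a *step* from $(\mathcal U,t)$ to $(\mathcal V,u)$, with cost $\gamma$ and drift $\theta$, means that $0\le u\le t$ and:

- $|\mathcal U(t)|\le|\mathcal V(u)|+\gamma-\theta(t-u)$;
- every *survivor*, that is, every bit of $\mathcal U(t)$ that had entered by time $u$, belongs to $\mathcal V(u)$.

Steps compose: their costs add, and the smallest drift is kept.

Take one node, or two nodes that share no route, and let $\mathcal U$ be the union of their sets $\mathcal W$. Let $u\le t$ be the last time at which one of them is empty. It exists by left-continuity. The nodes are backlogged on $(u,t]$, so the arrival and service curves give a step from $(\mathcal U,t)$ to $(\mathcal U,u)$ with cost $\sigma+B$ and drift $\eta$. If the empty node $k$ has a single predecessor $k'$, then $\mathcal W^k(u)\subseteq\mathcal W^{k'}(u)$, and we may replace $k$ by $k'$. We call this an *elementary step*. Put $K=M(\sigma+B)$.

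### 1) Single nodes and cycles

For a single node, one elementary step proves the bound.

In a cycle, one lap of elementary steps leads from $(\mathcal W^k,t)$ to some $(\mathcal W^k,u)$, with cost $K$. There is no survivor, because its route would contain $k$ twice.

If $t-u\ge K/\eta$, then $|\mathcal W^k(t)|\le|\mathcal W^k(u)|$, and we start again from $u$. This happens finitely many times. Otherwise $|\mathcal W^k(t)|\le\sigma+\rho K/\eta$, which proves the bound.

### 2) Notation for braids

Let $S_0$ be the part of $G$ after $S_1$, and $S_n$ the part of $F$ after $S_{n-1}$. Let $z_j$ be the last node of $S_j$, so that $z_0=g$ and $z_n=g'$.

For $1\le j\le n-1$, let $F_j$ be the part of $F$ strictly between $z_{j-1}$ and $S_j$. For $2\le j\le n$, let $G_j$ be the part of $G$ strictly between $z_j$ and $S_{j-1}$. These parts are non-empty by (L). With $F_n=G_1=\emptyset$, the cycles of the braid are
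$$C_j=S_{j-1}\cup F_j\cup S_j\cup G_j,\qquad 1\le j\le n.$$

Call a flow *forward* if it leaves some $z_j$ along $F$, and *backward* if it leaves some $z_j$ along $G$. **No flow is both.** Indeed, a flow that leaves $z_j$ along $F$ with $j<n-1$ ends its visit at $g'$, by (B2). If $j=n-1$, it cannot go on into $G_n$, since (B2) would bring it back to $S_{n-1}$. The other direction is symmetric.

Put $\mathcal V_j=\mathcal W^{z_j}$. Let $\mathcal X_j(t)$ be the set of bits present at time $t$ that have yet to use the arc of $F$ entering $S_j$. Define $\mathcal Y_j(t)$ likewise with $G$, and put $\mathcal X_0=\mathcal Y_n=\emptyset$. The sets $\mathcal X_j$ contain only bits of forward flows, and the sets $\mathcal Y_j$ only bits of backward flows.

### 3) Two basic steps

Both steps have cost $K$ and drift $\eta$.

*Step A.* Elementary steps backward through $S_j$ lead from $(\mathcal V_j,t)$ to $(\mathcal X_j\cup\mathcal Y_j,u)$. Denote this time $u$ by $\alpha_j(t)$.

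*Step B.* If $l\le r$ and $[l,r]\ne[0,n]$, there is a step from $(\mathcal X_l\cup\mathcal Y_r,t)$ to some $(\mathcal V_j,u)$ with $j\in\{l-1,r+1\}\cap[0,n]$.

To prove this, first let $1\le l\le r\le n-1$. Then $\mathcal X_l\cup\mathcal Y_r=\mathcal W^p\cup\mathcal W^q$, where $p$ and $q$ are the last nodes of $F_l$ and $G_{r+1}$. Apply elementary steps to this pair until one node is replaced by $z_{l-1}$ or by $z_{r+1}$. By (B2), flows through $G_{r+1}$ go on to $z_{l-1}$, and flows through $F_l$ go on to $z_{r+1}$. So the union is then contained in $\mathcal V_{l-1}$ or in $\mathcal V_{r+1}$, respectively.

If $l=0<r<n$ or $0<l<r=n$, the same argument applies with one node. In the two remaining cases, use $\mathcal Y_0\subseteq\mathcal V_1$ and $\mathcal X_n\subseteq\mathcal V_{n-1}$.

### 4) Leaving an interval

Put $\Gamma_w=2K(6n\rho/\eta)^w$ and $\theta_w=\eta(1-w/n)$.

*Claim.* Let $j\in[l,r]\subseteq[0,n]$ and $w=r-l$. From $(\mathcal V_j,t)$ there is a step with cost $\Gamma_w$ and drift $\theta_w$ that ends at a time $u\le\alpha_j(t)$. It ends at $\mathcal V_{l-1}$ or $\mathcal V_{r+1}$, with index in $[0,n]$, if $w<n$. It ends at the empty set if $w=n$.

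For $w=0$, compose Steps A and B. Let $w\ge1$, and use the claim for $[l,r-1]$ and $[l+1,r]$. We stop as soon as the index leaves $[l,r]$. One application, if needed, brings the index to $r$. We then proceed in *rounds*
$$(\mathcal V_r,s)\longrightarrow(\mathcal V_l,s')\longrightarrow(\mathcal V_r,s''),$$
each with cost $2\Gamma_{w-1}$ and drift $\theta_{w-1}$.

If $s-s''\ge2n\Gamma_{w-1}/\eta$, the round is also a step with cost 0 and drift $\theta_w$. There are finitely many such rounds.

Consider the first shorter round, and a bit of $\mathcal V_r(s)$ that had entered by time $s''$. It lies in $\mathcal X_r\cup\mathcal Y_r$ at time $\alpha_r(s)$, and in $\mathcal X_l\cup\mathcal Y_l$ at time $\alpha_l(s')$. Both times are at least $s''$. If its flow is forward, it therefore lies in $\mathcal X_l(s'')$. If its flow is backward, it lies in $\mathcal Y_r(s'')$.

The other bits of $\mathcal V_r(s)$ have measure at most $\sigma+\rho(s-s'')$. So there is a step from $(\mathcal V_r,s)$ to $(\mathcal X_l\cup\mathcal Y_r,s'')$ with drift $\theta_w$ and cost
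$$\sigma+(\rho+\theta_w)(s-s'')\le\sigma+\frac{4n\rho}{\eta}\Gamma_{w-1}.$$
Use it in place of the round. If $w=n$, it ends at the empty set. Otherwise, finish with Step B.

Since $\sigma+K\le\Gamma_{w-1}$, the total cost is at most $(2+4n\rho/\eta)\Gamma_{w-1}\le\Gamma_w$. If the index leaves $[l,r]$ before a short round is completed, the cost is at most $3\Gamma_{w-1}\le\Gamma_w$. In all cases, the first application of the induction hypothesis ensures $u\le\alpha_j(t)$. This proves the claim.

The case $w=n$ gives $|\mathcal V_j(t)|\le\Gamma_n$. If $k$ lies in some $F_j$ or $G_j$, then $\mathcal W^k$ is contained in one of the sets $\mathcal V$. If $k\in S_j$, run Step A from $k$ and then Step B, to get $|\mathcal W^k(t)|\le2K+\Gamma_n\le2\Gamma_n$. ∎

## Appendix E. Proof of Theorem 5

Say that a class $c$ has a *pump of order $q$* if the following holds. For each $\gamma>0$ there is $\mu>0$ such that, for all small $\delta$, some $\delta$-path leads from 0 to $m\mathbf e_c$ with
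$$m\ge\mu\delta^{-q}\quad\text{and duration at most }\gamma m/\delta.$$
Its speed must be bounded independently of $\delta$.

Filling a virtual class at unit speed is a pump of order 0. Appending a bounded number of transports preserves the order.

*Claim.* Let $\mathcal S$ be a tame component of weight $n\ge1$. Let $c$ be a virtual class, or a class located upstream of $\mathcal S$, that heads to a node of $\mathcal S$. If $c$ has a pump of order $q$ that occupies only nodes upstream of $\mathcal S$, then every class located in $\mathcal S$ has a pump of order $q+n$. This pump occupies only nodes in or upstream of $\mathcal S$.

The claim implies the theorem. Apply it successively to the components of positive weight along a path that realizes $d_f$, with transports in between. This gives a pump of order $d_f$ for the last class of $f$. Then apply Lemma 1 with $\delta=2v\varepsilon/\rho_{\min}$.

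*Step 1: where the masses wait.* We order the cycles of $\mathcal S$ as $Z_1,\dots,Z_n$, and choose an arc $(a_s,k_s)$ of each $Z_s$, such that:

1. $k_1$ is the node where the flow of $c$ enters $\mathcal S$, and $k_s\in Z_1\cup\dots\cup Z_{s-1}$ for $s\ge2$;
2. neither $c$ nor any class located on $Z_1\cup\dots\cup Z_{s-1}$ heads to $a_s$.

Let $Z_1$ be a cycle through $k_1$, and let $a_1$ be the predecessor of $k_1$ on it. By (L), $c$ does not head to $a_1$.

In a braid with $Z_1=C_j$, use the order $C_j,\dots,C_n,C_{j-1},\dots,C_1$. On $C_l$, choose the arc from $G_l$ into $S_{l-1}$ if $l>j$, and the arc from $F_l$ into $S_l$ if $l<j$. Property 2 holds because no flow is both forward and backward.

Let $\kappa_s$ be the class at $a_s$ of a flow that uses $(a_s,k_s)$.

*Step 2: one more order per cycle.* For now, during each run of the given pump for $c$, leave its mass out of the workloads at the nodes $a_s$. Step 3 corrects this.

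Suppose that a pump of order $q+s-1$ delivers a mass $m$ to a class at $k_s$ that does not head to $a_s$. For $s=1$, this is the given pump followed by a transport along the flow of $c$. For $s\ge2$, it comes from the previous stage, and inside $\mathcal S$ it occupies only $Z_1\cup\dots\cup Z_{s-1}$.

Starting with a mass $H$ on $\kappa_s$, initially 0, perform the following round.

- Run the pump. Meanwhile, if $H>0$, decrease $H$ at rate $\delta$. By property 2, this satisfies the constraint at $a_s$, and it adds a non-increasing term to the other workloads. The remaining mass is $H'\ge H-\gamma m$.
- In time $H'+m$, move linearly to a mass $(1-\delta)(H'+m)$ located at $k_s$, on the flow of $\kappa_s$. This is a $\delta$-path provided that $H'=0$ or $H'\ge\delta(H'+m)$.
- Return to $\kappa_s$ by at most $M$ transports around $Z_s$.

Take $\gamma\le1/(2M+4)$ and perform $N=\lfloor\gamma/\delta\rfloor$ rounds. The accumulated mass never exceeds $Nm$. So each round gains $m$ and loses at most
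$$\gamma m+(M+1)\delta Nm\le(M+2)\gamma m\le m/2.$$
In particular, $H'\ge m/4$ in every round after the first, so the proviso holds for small $\delta$.

The final mass is at least $Nm/2$. The total duration is at most $N(M+2)\gamma m/\delta$, which is at most $2(M+2)\gamma/\delta$ times the final mass. Since $\gamma$ is arbitrarily small, this is a pump of order $q+s$. Transports extend it to all classes on the strongly connected union $Z_1\cup\dots\cup Z_s$.

*Step 3: correction.* Consider one run $Q(t)$ of the given pump for $c$. During this run, the only masses in $\mathcal S$ are the waiting masses $H_s(t)$ on the classes $\kappa_s$. Let $w_s(t)$ be the workload that these waiting masses create at $a_s$. If $H_s>0$, it decreases at rate at least $\delta$.

For $s=n,\dots,1$, put $\widehat H_s=0$ if $H_s=0$. Otherwise replace $H_s$ by
$$\widehat H_s(t)=\Big[w_s(t)-W^{a_s}\Big(Q(t)+\sum_{s'>s}\widehat H_{s'}(t)\,\mathbf e_{\kappa_{s'}}\Big)\Big]^+.$$
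By property 2, $\kappa_{s'}$ does not head to $a_s$ for $s'<s$. So the true workload at $a_s$ equals $w_s(t)$ whenever $a_s$ is occupied. Workloads upstream of $\mathcal S$ are unaffected.

At both ends of the run, $Q$ contributes nothing at the nodes $a_s$, so $\widehat H_s=H_s$ there. The corrected path is therefore continuous and piecewise linear, and it is a $\delta$-path. Its speed grows by a factor that depends only on $n$. This proves the claim. ∎

## Appendix F. Proof of Theorem 6

Let $A^k$ and $D^k$ be the aggregate input and output of node $k$. Let $\varphi_k(t)$ be the largest $u\le t$ with $A^k(u)=D^k(t)$. This function is non-decreasing, and FIFO means that $D_i^k(t)=A_i^k(\varphi_k(t))$ for every $i\ni k$.

Consider a component that is a cycle, with nodes numbered along it. Let flow $i$ enter it with a $(\sigma_i,\rho_i)$-constrained function $A_i$. Its token level
$$b_i(t)=\sigma_i-\sup_{u\le t}\big(A_i(t)-A_i(u)-\rho_i(t-u)\big)$$
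lies in $[0,\sigma_i]$. For $s\le t$, it satisfies $A_i(t)-A_i(s)\le\rho_i(t-s)+b_i(s)-b_i(t)$.

Given $(k,t)$, put $t_0=t$ and $t_{j+1}=\varphi_{k-j}(t_j)$. If $k$ is the $j$-th node of $i$ in the component, put $\tau_i=t_j$, so that $D_i^k(t)=A_i(\tau_i)$. We call $t-\tau_i$ the *age* of $i$ at $(k,t)$.

Let $s\le t$ be the last time at which $k$ is empty, so that $s\le t_1$. Define $\tau_i'$ in the same way as $\tau_i$, with $s$ in place of $t_1$. Then $\tau_i'\le\tau_i$, and
$$r^k(t-s-T^k)\le D^k(t)-A^k(s)=\sum_{i\ni k}\big(A_i(\tau_i)-A_i(\tau_i')\big).$$
Therefore
$$\sum_{i\ni k}\big[\rho_i(t-\tau_i)+b_i(\tau_i)\big]\le\sum_{i\ni k}\big[\rho_i(s-\tau_i')+b_i(\tau_i')\big]+r^kT^k.\tag{1}$$
For a flow that enters at $k$, we have $\tau_i'=s$. For the other flows, $s-\tau_i'$ is the age at $(k-1,s)$.

*General cycles.* Let $\Phi_k$ be the supremum of $\sum_{i\ni k}\rho_i(t-\tau_i)$ over a finite time horizon. By (1),
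$$\Phi_k\le\Phi_{k-1}+\sum_{i\ni k}\sigma_i+r^kT^k.$$
Suppose that a flow $i$ with the most hops in the component leaves it at $k-1$. It has the largest age there, so in this inequality $\Phi_{k-1}$ may be multiplied by $1-\rho_i/r^{k-1}<1$.

Going once around the cycle now bounds every $\Phi_k$, and hence every delay, independently of the horizon and of the rates $R^k\ge r^k$. Single nodes are covered by Fact 2, with $R^k$ lowered to $r^k$. Treating the components in topological order proves the first statement.

*Regular rings.* We may increase $\rho$ to $R/h$. Let $\Gamma$ be the supremum of the left side of (1), over all nodes and a finite horizon.

On the right side, consider the $h-1$ flows that come from node $k-1$. Let $a$ be the sum of their age terms, and $b\le(h-1)\sigma$ the sum of their token terms. The flow that leaves at $k-1$ is the oldest, so $ah/(h-1)+b\le\Gamma$. Hence $a+b\le\frac{h-1}{h}(\Gamma+\sigma)$, and (1) gives
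$$\Gamma\le\frac{h-1}{h}(\Gamma+\sigma)+\sigma+RT,\quad\text{that is,}\quad\Gamma\le(2h-1)\sigma+hRT.$$

Now let $k$ be the last node of $f$, and put $y_m=t_m-t_h$ for $0\le m<h$. The bound at $(k-m,t_m)$ gives $\frac1h\sum_{j=1}^h(t_m-t_{m+j})\le\Gamma/R$. Since the $t_j$ are non-increasing,
$$y_m\le\frac{\Gamma}{R}+\frac1h\sum_{m<m'<h}y_{m'}.$$
Downward induction gives $y_m\le(1+1/h)^{h-1-m}\,\Gamma/R$. As $D_f^k(t)=A_f(t-y_0)$ and $t$ is arbitrary, the case $m=0$ proves the bound. ∎
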